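# Pruned Conditional Renormalization Group: Exact Linear-Time Sampling of the Critical Three-Dimensional Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale generative models appear to produce critical fields at a fixed cost per site, by drawing local conditional probabilities from coarse to fine scales. We construct a sampler of this type with a proof of its cost and accuracy. It applies to nearest-neighbor models with finitely many spin values on a dyadic torus of side $L$ in dimension $d\ge2$, under one hypothesis: a region has a bounded interaction with everything at a distance comparable to its size, at all scales and under any conditioning of other spins. Each renormalized model has positive local weights on its support and only $\exp(C\log^{1-1/d}L)$ states per cell. We verify the hypothesis for the three-dimensional Ising ferromagnet at and above its critical temperature, in arbitrary external fields. This verification uses a bubble bound and a one-arm estimate from recent preprints of Huang and of Li, Mei and Xia. As a result, the critical Ising model on a cube of side $L$ can be sampled exactly in $O(L^3)$ expected real-arithmetic operations, including all precomputation. With arbitrary fields the cost is $L^{3+o(1)}$. In zero field on a dyadic torus, the partition function and any two-point correlation can be approximated deterministically, to inverse-polynomial accuracy, in $L^{o(1)}$ operations. The constants are very large.

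## I. Introduction

Producing an independent configuration of a system of $N$ spins takes at least $N$ operations. At a continuous phase transition, the usual algorithms are observed to need a higher power of $N$. Cluster updates [2] reduce this critical slowing down, but the relaxation time of the Swendsen–Wang dynamics is still bounded below by the specific heat [3]. Multigrid Monte Carlo removes it for Gaussian fields and not for $\varphi^4$ fields [4].

Marchand, Ozawa, Biroli and Mallat [1] argued that it can be removed altogether. Their wavelet conditional renormalization group, related to inverse Monte Carlo renormalization [5], generates a field in one pass from the largest scale to the smallest. If every scale is described by a small local conditional model that is quick to sample, the total cost is $O(N)$. They proved a covariance estimate that supports this picture for Gaussian fields, tested it numerically in two dimensions, and left a rigorous treatment of interacting critical systems open. Later work has added guarantees under conditional log-concavity [6] and further numerical evidence [6, 7].

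Proved bounds are far from $O(N)$ for the central example, the three-dimensional Ising model. Polynomial-time sampling follows from Ref. [8] when all external fields have the same sign. The best bound we know at the critical point is the $\widetilde O(N^2)$ zero-field sampler of Feng, Guo and Zhang [9]. Near-linear time is known at the uniqueness threshold of the regular tree [10], which lies above the critical temperature of the lattice. Strong spatial mixing holds at each temperature above the critical one [11], with constants that diverge at the transition. Tensor renormalization [12] is accurate in practice, and has been controlled rigorously near the high- and low-temperature fixed points [13].

This work proves that a local coarse-to-fine sampler with cost $O(N)$ exists for every finite-spin nearest-neighbor model with *bounded scale interactions* (Theorem IV.1). We then show that the critical three-dimensional Ising model has this property (Theorem V.1), starting from two estimates in the recent preprints [14, 15]. The outcome is an exact sampler that uses a bounded expected number of real-arithmetic operations per spin (Theorem V.2). Our coarse variables are not wavelet coefficients. We thus establish the architecture and complexity proposed in Ref. [1], but not its conjecture on the wavelet conditionals of the $\varphi^4$ model.

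### A. A Brief Introduction to the Pruned RG

A region of size $\ell$ has exponentially many configurations, but few of their features can be detected at distance $\ell$. We show that $\exp(C\log^{1-1/d}(1/\epsilon))$ features suffice at precision $\epsilon$, whatever $\ell$. By Carathéodory's theorem, one can then discard all but a comparable number of configurations of the region, and reweight the others, without noticeably changing the distribution outside a surrounding buffer. We call this operation a *pruning*. It is undone by redrawing the region and its buffer conditionally on the exterior.

We prune regions attached to the vertices, edges, faces and cubes of a grid, and repeat on a coarser grid. Every region of the new grid is made of a bounded number of old ones, so all calculations involve small tables. The main difficulty is to prevent the number of states from growing under iteration. It is overcome by showing that the earlier prunings can be erased inside a buffer, so that the count of features is always made in the original model. Errors still grow as a power of the scale. This is harmless, because a precision $L^{-C}$ costs only $L^{o(1)}$ states.

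Several ingredients have precedents. The count of features uses nested layers, as Bebendorf and Hackbusch did for elliptic Green functions [16], and its exponent is that of Cardy's density of states [17]. Treating cells by dimension recalls hierarchical interpolative factorization [18] and the preparation of Gibbs states by filling holes [19]. Carathéodory reduction is used in cubature under the name of recombination [20].

Section II introduces bounded scale interactions and the cells. Section III defines the pruned RG. Section IV proves that it has no critical slowing down, and Sec. V applies it to the Ising model. The longer proofs are in the appendices.

## II. Scale Interactions and Cells

This section states the hypothesis on the model, defines the regions to be pruned, and counts their features.

### A. Bounded Scale Interactions

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^d$, where $d\ge2$ and $L\ge4$ is a power of two. Distances are in the maximum norm. Spins take values in a finite set $S$, and their distribution is

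$$p_0=\frac{W_0}{Z_0},\qquad W_0(\sigma)=\prod_x\Phi_x(\sigma_x)\prod_{x\sim y}\Phi_{xy}(\sigma_x,\sigma_y),\tag{1}$$

with strictly positive site and bond weights.

A nonnegative matrix $M$ has *cross-ratio at most $D$* if

$$M(a,b)M(a',b')\le D\,M(a,b')M(a',b)$$

for all indices. It has *$\epsilon$-rank at most $r$* if some matrix $M'$ of rank at most $r$ satisfies $|M'-M|\le\epsilon M$ entrywise. Both properties pass from $M$ to $FMG$ when $F$ and $G$ are nonnegative matrices, as one sees by expanding the products.

**Definition II.1.** The model has *scale interactions bounded by $\tau$* if the following holds. For all disjoint $A,B,P\subset\mathbb T$ with $\operatorname{dist}(A,B)\ge\operatorname{diam}A$, and all $h\in S^P$, the matrix

$$M(a,b)=p_0(\sigma_A=a,\ \sigma_B=b,\ \sigma_P=h)\tag{2}$$

has cross-ratio at most $e^\tau$.

The definition contains no correlation length, and $\tau$ need not be small. It has a *chaining* property. If $A$ is a union of $n$ disjoint pieces of diameter at most $\operatorname{dist}(A,B)$, then (2) has cross-ratio at most $e^{n\tau}$. To see this, change $a$ into $a'$ one piece at a time, with the other pieces added to $P$.

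In Secs. II–IV we assume Definition II.1. The letter $C$ denotes constants that depend only on $d$, $|S|$ and $\tau$.

### B. Multiscale Cell Decomposition

Put $w=8d+12$, and fix a power of two $K>16d^2(2w+2)$. The scales are $\ell_j=K^j$ for $0\le j\le J$, where $J$ is the largest integer with $\ell_J\le L/4$.

Let $\mathcal C_j$ be the set of cells of dimensions $0,\dots,d$ of the cubic grid of mesh $\ell_j$. The center of a cell $c$ is $z_c$. We write $c'\le c$ if $c'$ is a face of $c$, possibly $c$ itself. A *subcomplex* is a set of cells that contains all their faces.

**Lemma II.1.** *There is a surjective parent map $\pi:\mathcal C_j\to\mathcal C_{j+1}$, commuting with translations by $\ell_{j+1}\mathbb Z^d$, such that:*

1. *$e'\le e$ implies $\pi e'\le\pi e$;*
2. *$|z_e-z_{\pi e}|\le(\ell_{j+1}-\ell_j)/2$;*
3. *if $|z_e-z_{e'}|\le(2w+1)\ell_j$, then one of $\pi e,\pi e'$ is a face of the other.*

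The proof is in App. A. We attach a set of sites $V(c)$ to each cell. At level $0$, a vertex carries its own site and the other cells carry none. At higher levels, $V(c)$ is the union of the sets $V(e)$ of its children. These sets partition $\mathbb T$ at each level. By property 2, $V(c)$ lies within $\ell_j/2$ of $z_c$ when $c\in\mathcal C_j$.

For $c\in\mathcal C_{j+1}$, define

$$P(c)=\bigcup_{c'<c}V(c'),\qquad \overline V(c)=V(c)\cup P(c),\qquad \lambda_c(x)=\min_{\pi e=c}|x-z_e|.$$

The *buffer cells* of $c$ are the $e\in\mathcal C_j$ with $\pi e\ge c$ and $\lambda_c(z_e)\le w\ell_j$. The *buffer* $U(c)$ is the union of their sets $V(e)$. It contains $V(c)$ and is disjoint from $P(c)$. We use four geometric facts.

- **(G1)** $P(c)\cup U(c)$ lies within $\ell_{j+1}$ of $z_c$.
- **(G2)** For $c'\in\mathcal C_{j+1}$, the set $U(c)$ meets $\overline V(c')$ only if $c\le c'$.
- **(G3)** Every site with $\lambda_c\le(w-1)\ell_j$ belongs to $P(c)\cup U(c)$.
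- **(G4)** If $e$ has level between $1$ and $j$, then $\overline V(e)\subset P(c)$ or $U(e)\cap P(c)=\emptyset$.

Facts (G1) and (G2) follow from the definitions, and (G3) from property 3. For (G4), consider the ancestor of $e$ at level $j+1$. If it is a proper face of $c$, then so is the ancestor of every $e'\le e$, by property 1. If it is not, then no $e'\ge e$ has such an ancestor.

### C. Counting the Features Seen at a Distance

Consider the inner and outer sides of a shell around $V(c)$:

$$I_c=\{\lambda_c<(4d+5)\ell_j\}\setminus P(c),\qquad O_c=\{\lambda_c>(4d+7)\ell_j\}\setminus P(c).\tag{3}$$

**Proposition II.1.** *For $c\in\mathcal C_{j+1}$, $h\in S^{P(c)}$ and $0<\epsilon\le1/2$, the matrix (2) with $(A,B,P)=(I_c,O_c,P(c))$ has cross-ratio at most $C$ and $\epsilon$-rank at most*

$$r(\epsilon)=\left\lceil\exp\big(C\log^{1-1/d}(1/\epsilon)\big)\right\rceil.\tag{4}$$

The proof is in App. B. The bound is independent of the scale and grows more slowly than any power of $1/\epsilon$.

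## III. Pruned Conditional RG

We now define the renormalized models, explain how they are stored and computed, and describe the sampler.

### A. Conditional Probability Representation

Fix an accuracy $0<\delta\le1/2$. With a small constant $c_0$ and a large constant $C_0$, set

$$\epsilon=c_0\,\delta L^{-d-1},\qquad \epsilon_j=(2K^d)^j\epsilon,\qquad \chi=\left\lceil\exp\big(C_0\log^{1-1/d}(1/\epsilon)\big)\right\rceil.\tag{5}$$

Note that $\epsilon_j\le c_0\delta$ for $j\le J$. Suppose that $p_j=W_j/Z_j$ has been defined on $S^{\mathbb T}$.

**Definition III.1.** A *pruning* of $c\in\mathcal C_{j+1}$ is a function $\kappa_c(\sigma_{V(c)},\sigma_{P(c)})\ge0$ with two properties. For each $h$, at most $\chi$ configurations $a$ have $\kappa_c(a,h)>0$. Moreover, on the support of $p_j$,

$$\rho_c:=\mathbb E_{p_j}\big[\kappa_c\mid\sigma_{\mathbb T\setminus U(c)}\big]\in\big[e^{-\epsilon_{j+1}},e^{\epsilon_{j+1}}\big].\tag{6}$$

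The renormalization step is

$$W_{j+1}=W_j\prod_{c\in\mathcal C_{j+1}}\kappa_c.\tag{7}$$

It preserves a strictly local form. At level $0$, let $\Phi_c$ be the weight in (1) for a vertex or an edge, and $1$ for other cells. Then

$$W_j=\prod_{c\in\mathcal C_j}\Phi_c,\qquad\text{where}\quad \Phi_c=\kappa_c\prod_{\pi e=c}\Phi_e\quad\text{for }j\ge1.\tag{8}$$

By property 1 of Lemma II.1, $\Phi_c$ depends only on the spins in $\overline V(c)$.

A configuration on a subcomplex is *admissible* if $\Phi_c>0$ for each of its cells. The next lemma shows that the support of $p_j$ can be recognized locally.

**Lemma III.1.** *Every admissible configuration on a subcomplex of $\mathcal C_j$ extends to a configuration with $W_j>0$.*

*Proof.* This is clear at level $0$. At level $j+1$, take a cell $c$ of smallest dimension outside the subcomplex, and let $h$ be the configuration on $P(c)$. The children of the proper faces of $c$ form a subcomplex on which $h$ is admissible. By induction $p_j(h)>0$. By (6), some $a$ has $\kappa_c(a,h)>0$ and $p_j(a,h)>0$. Hence $\Phi_c(a,h)>0$, and $c$ can be added to the subcomplex. ∎

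### B. Computing the Renormalized Tables

A cell has at most $3^d$ faces. For $c\in\mathcal C_j$, the configuration $\sigma_{V(c)}$ therefore takes at most $\chi^{3^d}$ values under $p_j$. We give each value an integer *name*, and store it as the list of the names of its children. Names are the coarse variables. Each $\Phi_c$ is a table indexed by the names on the faces of $c$.

For $c\in\mathcal C_{j+1}$, let $\mathcal D(c)\subset\mathcal C_j$ be the smallest subcomplex that contains the children of all faces of $c$, and every cell with a face among the buffer cells of $c$. It has at most $C$ cells. By (8), the conditional distribution

$$p_j\big(\sigma_{U(c)}\mid\sigma_{\mathbb T\setminus U(c)}\big)\tag{9}$$

involves only the tables and names on $\mathcal D(c)$. By Lemma III.1, it can be tabulated, for precisely the conditionings of positive probability, by enumerating these names. This takes $\chi^C$ operations.

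Throughout, an *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, a memory access, or a uniform draw from $[0,1]$ or from a range of integers.

**Proposition III.1.** *The constants in (5) can be chosen so that the following holds. If prunings have been chosen at levels $1,\dots,j$ with $j<J$, then every $c\in\mathcal C_{j+1}$ has a pruning. It is computed deterministically from the tables on $\mathcal D(c)$ in $\chi^C$ operations.*

The proof is in App. C. The same $\chi$ serves at every level.

### C. Coarse to Fine Sampling

The complex $\mathcal C_J$ has at most $C$ cells, so $p_J$ and $Z_J$ are obtained by enumeration. The sampler draws the names at level $J$ from $p_J$, and sets a weight $\omega=1$. Then, for $j=J-1,\dots,0$, it performs two steps.

1. Replace each name at level $j+1$ by the names of its children.
2. Go through the cells $c\in\mathcal C_{j+1}$ in order of decreasing dimension. For each one, divide $\omega$ by $\rho_c$ and redraw $\sigma_{U(c)}$ from (9).

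Cells of equal dimension can be treated simultaneously. Indeed, if a factor $\Phi_e$ of level $j$ involves both $U(c)$ and $U(c')$, then $c$ and $c'$ have children within distance $(2w+1)\ell_j$. Property 3 of Lemma II.1 gives $c=c'$.

## IV. Exact Sampling and Absence of Critical Slowing Down

We say that the model has $k$ *defects* if its weights agree with translation-invariant ones outside a given list of $k$ sites and bonds. Any model can be described with $k\le(d+1)L^d$.

**Theorem IV.1.** *Let the model (1) have scale interactions bounded by $\tau$ and $k$ defects, and let $0<\delta\le1/2$. All tables of the pruned RG can be computed deterministically in*

$$(k+1)\exp\big(C\log^{1-1/d}(L/\delta)\big)\tag{10}$$

*operations, where $C=C(d,|S|,\tau)$. They have the following properties.*

1. *The computed number $Z_J$ satisfies $e^{-\delta}\le Z_J/Z_0\le e^\delta$.*
2. *The sampler uses at most $CL^d$ operations, in $O(\log L)$ rounds of local draws. Its output distribution $\widehat p$ satisfies $e^{-\delta}\le\widehat p(\sigma)/p_0(\sigma)\le e^\delta$ for every $\sigma$.*
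3. *Accepting the output with probability $\omega/2$, and restarting otherwise, gives an exact sample of $p_0$ in at most $CL^d$ expected operations.*

*Proof.* We apply Proposition III.1 level by level, breaking all ties in coordinates relative to the cell. The tables of a cell of level $j$ are then a fixed function of the microscopic weights within distance $C\ell_j$. At most $Ck$ cells of that level are this close to a defect. The others fall into at most $2^d$ classes with identical tables. The total cost is at most $C(k+1)(J+1)\chi^C$, which is bounded by (10).

Within this cost we store each distribution (9), and $p_J$, as an alias table [23]. A draw then takes a bounded number of operations, and one run of the sampler takes at most $C\sum_j|\mathcal C_j|\le CL^d$.

Let $X$ be the spin configuration encoded by the current names. We claim that throughout step 2 at level $j$,

$$\mathbb E\big[\omega\,\mathbf 1_{X=\sigma}\big]=Z_J^{-1}\,W_j(\sigma)\prod_{c'\text{ not yet treated}}\kappa_{c'}(\sigma).\tag{11}$$

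This holds initially by (7). When $c$ is treated, the other remaining cells have no larger dimension. By (G2), their prunings do not depend on $\sigma_{U(c)}$. Summing the right side of (11) over $\sigma_{U(c)}$ thus gives $\rho_c$ times the same sum without $\kappa_c$. Dividing by $\rho_c$ and redrawing from (9) gives (11) with $\kappa_c$ deleted. When a level is finished, (7) gives the claim at the start of the next one.

At the end,

$$\mathbb E\big[\omega\,\mathbf 1_{X=\sigma}\big]=W_0(\sigma)/Z_J.\tag{12}$$

For $c_0$ small, (5) and (6) give

$$|\log\omega|\le\sum_{j=1}^J(2L/\ell_j)^d\epsilon_j\le2^{d+1}L^{d+1}\epsilon\le\delta/2.$$

Summing (12) over $\sigma$ shows that $|\log(Z_J/Z_0)|\le\delta/2$. Assertions 1 and 2 follow. Finally, $\omega/2\in[1/4,1]$, and (12) shows that an accepted output has probability proportional to $W_0$. ∎

## V. Application to the Three-Dimensional Ising Model

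We now take $d=3$, $S=\{-1,1\}$ and

$$W_0(\sigma)=\exp\Big(\sum_{x\sim y}\beta_{xy}\sigma_x\sigma_y+\sum_xH_x\sigma_x\Big),\qquad 0\le\beta_{xy}\le\beta_c,\quad H_x\in\mathbb R.\tag{13}$$

Here $\beta_c$ is the critical inverse temperature of $\mathbb Z^3$. The algorithm receives the site and bond weights as real numbers. Constants in this section and in App. D are absolute.

### A. Estimates at the Critical Point

Let $\langle\cdot\rangle$ be the zero-field critical state on $\mathbb Z^3$, obtained with free boundary conditions. Put

$$\Lambda_R=[-R,R]^3\cap\mathbb Z^3,\qquad G(x)=\langle\sigma_0\sigma_x\rangle,\qquad g(R)=G((R,0,0)).$$

Let $\langle\cdot\rangle_R^+$ be the critical state with all spins outside $\Lambda_R$ fixed to $+1$. We use two recent results, valid for all integers $R\ge1$:

$$\sum_{x\in\Lambda_R}G(x)^2\le CR^3g(R)^2,\tag{14}$$

$$m(R):=\langle\sigma_0\rangle_R^+\le C\sqrt{g(R)}.\tag{15}$$

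The bubble bound (14) is due to Huang; see also Chang, Liu, Ma and Xu [15]. We quote it in the form (UB) given by Li, Mei and Xia [14]. Their Proposition 1.3 derives the one-arm estimate (15) from it. These works are preprints, and we do not reprove (14) or (15).

### B. Bounded Scale Interactions at Criticality

**Theorem V.1.** *There is an absolute constant $\tau$, determined by the constants in (14) and (15), such that every model (13) has scale interactions bounded by $\tau$.*

The proof is in App. D. Reference [14] shows that a plus boundary can *raise* the probability of an event in a smaller concentric box by at most a constant factor. We must also bound how much it can *lower* that probability. To do so, we apply the compensation method of Ref. [14] on a separating surface chosen among many scales, where the bias is small. The inequality of Ding, Song and Sun [11] then handles fields and conditionings.

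### C. Sampling, Partition Function and Correlations

**Theorem V.2.** *The following bounds hold in the operation count of Sec. III B, as consequences of (14) and (15). Let $0<\delta\le1/2$.*

1. *Take a constant coupling $\beta\in[0,\beta_c]$ and zero field. On a dyadic torus of side $L$, or on a cube of any side $L$ with free or arbitrary fixed boundary conditions, an exact sample can be drawn in at most $CL^3$ expected operations, including precomputation.*
2. *For any model (13) on a dyadic torus, an exact sample can be drawn in $L^3\exp(C\log^{2/3}L)$ expected operations. The partition function can be computed deterministically within a factor $e^\delta$ in $L^3\exp(C\log^{2/3}(L/\delta))$ operations.*
3. *Take a constant coupling $\beta\in[0,\beta_c]$ and zero field on a dyadic torus. The partition function, within a factor $e^\delta$, and any given two-point correlation, within an additive error $\delta$, can be computed deterministically in $\exp(C\log^{2/3}(L/\delta))$ operations.*

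*Proof.* Combine Theorems IV.1 and V.1, taking $\delta=1/2$ for exact sampling. Two cases need a comment.

A cube can be embedded in a dyadic torus of comparable side. Set the couplings that leave the cube to zero, and replace fixed boundary spins by fields. This creates $O(L^2)$ defects, so (10) is $O(L^3)$.

For the correlation between $x\ne y$, let $Z_{s,t}$ be the partition function with the additional site weights $1+s\sigma_x/2$ and $1+t\sigma_y/2$, where $s,t=\pm1$. These models have the form (13) with two defects. The correlation equals $\sum_{s,t}st\,Z_{s,t}/Z_0$, and each ratio is at most $9/4$. It suffices to compute the five partition functions with accuracy $\delta/C$. ∎

Assertion 2 covers every realization of the random-field Ising model at the critical temperature of the pure model. It also covers the posterior distribution of a critical configuration observed through independent Gaussian noise at each site.

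## VI. Conclusions and Discussions

Bounded scale interactions are enough to construct a real-space renormalization group with strictly local nonnegative weights, a controlled number of states, and a local inverse. No small parameter, exact solution or knowledge of a fixed point is needed. With (14) and (15), it follows that critical slowing down is not an intrinsic cost of sampling the three-dimensional Ising model.

The construction is not a practical algorithm. The exponent in $\chi^C$ counts the cells of a large neighborhood, and the constants are enormous. We have counted real-arithmetic operations and have not analyzed bit complexity. The ordered phase is not covered, since Definition II.1 fails there uniformly in $L$.

For the planar Ising ferromagnet with couplings at most critical, Definition II.1 follows from the crossing estimates of Ref. [27] by the argument of App. D 3. Extending the method to the $\varphi^4$ model would require analogous estimates and a treatment of unbounded spins. It remains open whether linear wavelet coefficients, as in Ref. [1], can replace the names used here at a non-Gaussian critical point.

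## Appendix A: Proof of Lemma II.1

Measure lengths in units of $\ell_{j+1}$. For a point $z$, let $u_i$ be the distance from $z_i$ to $\mathbb Z$. Let $I(z)\subset\{1,\dots,d\}$ maximize

$$f_z(I)=\sum_{i\in I}\Big(u_i-\frac14\Big)+\frac{|I|^2}{16d},$$

with ties broken in a fixed order. Adding or removing one index shows that $u_i\ge1/8$ for $i\in I(z)$, and $u_i\le1/4$ otherwise.

Let $c(z)\in\mathcal C_{j+1}$ be the cell whose $i$th factor is the unit interval containing $z_i$ if $i\in I(z)$, and the integer nearest to $z_i$ otherwise. Its center is within $3/8$ of $z$, and $c(z_c)=c$.

Suppose $|z-z'|<1/(16d^2)$, and write $I=I(z)$ and $I'=I(z')$. Then $|f_z-f_{z'}|<1/(16d)$, so $f_z(I')>f_z(I)-1/(8d)$. If neither set contained the other, we would have

$$f_z(I\cup I')+f_z(I\cap I')=f_z(I)+f_z(I')+\frac{|I\setminus I'|\,|I'\setminus I|}{8d}>2f_z(I),$$

contrary to maximality. We may thus assume $I\subset I'$. The bounds on the $u_i$ show that $c(z)$ and $c(z')$ have the same factors for $i\in I$ and for $i\notin I'$. For $i\in I'\setminus I$, the integer nearest to $z_i$ is an endpoint of the interval containing $z_i'$. Hence $c(z)\le c(z')$.

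By the choice of $K$, the cells $c(z)$ of the vertices $z$ of any $e\in\mathcal C_j$ form a chain. Define $\pi e$ as its largest element. Property 1 and translation covariance are immediate. Property 2 follows from $3/8+1/(2K)\le(1-1/K)/2$. Property 3 holds because the vertices involved are within $(2w+2)/K<1/(16d^2)$ of each other. Each $z_c$ is a vertex of $\mathcal C_j$, so $\pi$ is surjective. ∎

## Appendix B: Proof of Proposition II.1

Write $\ell=\ell_j$ and work under $p_0(\cdot\mid\sigma_{P(c)}=h)$. The cell $c$ has at most $C$ children. Hence $I_c$ splits into at most $C$ pieces of diameter at most $2\ell\le\operatorname{dist}(I_c,O_c)$, and chaining bounds the cross-ratio.

Let $n=\max\{4,\lceil(2\log(1/\epsilon))^{1/d}\rceil\}$ and $s_i=(4d+5)\ell+i\ell/(n+2)$. For $0\le i\le n+2$, let $X_i$ be the configuration on the layer

$$\{s_i\le\lambda_c<s_i+1\}\setminus P(c).$$

The function $\lambda_c$ is 1-Lipschitz, so each layer separates its two sides once $P(c)$ is removed.

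If $\ell<2(n+2)$, the first layer has at most $Cn^{d-1}$ sites. Conditioning on it shows that the matrix has rank at most $|S|^{Cn^{d-1}}$, which proves (4).

Otherwise, $\sigma_{I_c},X_0,\dots,X_{n+2},\sigma_{O_c}$ is a Markov chain. Consecutive layers are at distance at least $\ell/(2n+4)$. Each layer lies on the boundaries of at most $C$ boxes, so it splits into $Cn^{d-1}$ pieces of at most that diameter. By chaining, the joint law of $(X_{i-1},X_i)$ has cross-ratio at most $D=\exp(Cn^{d-1})$, where we take $C\ge1$. Summing the cross-ratio inequality over the primed indices gives

$$T_i(x,y):=\frac{\mathbb P(X_{i-1}=x,X_i=y)}{\mathbb P(X_{i-1}=x)\,\mathbb P(X_i=y)}\in[D^{-1},D].$$

View $T_i$ as an integral operator between the $L^2$ spaces of the marginals. Each of its rows and columns has mean $1$, and hence squared norm at most $D$. Its squared Hilbert–Schmidt norm is also at most $D$. Keeping its $\lceil D^3\rceil$ largest singular values gives

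$$T_i=A_i+E_i,\qquad \operatorname{rank}A_i\le\lceil D^3\rceil,\qquad \|E_i\|\le D^{-1}.$$

The density of $(X_0,X_{n+2})$ with respect to the product of its marginals is $T=T_1\cdots T_{n+2}$, and $T\ge D^{-1}$. Put $E=T_1E_2\cdots E_{n+1}T_{n+2}$. By telescoping, $T-E$ has rank at most $n\lceil D^3\rceil$. By the Cauchy–Schwarz inequality,

$$|E(x,y)|\le D^{1-n}\le D^{2-n}\,T(x,y)\le e^{-n^d/2}\,T(x,y)\le\epsilon\,T(x,y).$$

The matrix in the proposition is obtained from $T$ by multiplying on both sides by nonnegative matrices. This proves (4). ∎

## Appendix C: Construction of the Prunings

### 1. Erasing earlier prunings

Fix $c\in\mathcal C_{j+1}$. Write $R(s,t)=\{s\le\lambda_c\le t\}\setminus P(c)$ and $R=R(\ell_j,(w-1)\ell_j)$. By (G3), and because $\lambda_c\le\ell_j/2$ on $V(c)$, we have $R\subset U(c)\setminus V(c)$.

**Lemma C.1.** *There is a set $\mathcal K$ of cells of levels $1,\dots,j$ with two properties. For $e\in\mathcal K$, the set $\overline V(e)$ is disjoint from $R((4d+5)\ell_j,(4d+7)\ell_j)$. For every configuration outside $R$, the sums*

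$$\sum_{\sigma_R}W_j\qquad\text{and}\qquad\sum_{\sigma_R}W_0\prod_{e\in\mathcal K}\kappa_e$$

*agree within a factor $\exp(9^d\epsilon_{j+1})$.*

*Proof.* Group the prunings in $W_j$ by level and dimension. Treat the groups by decreasing level, and within a level by decreasing dimension. We maintain a region $R(s,t)$, initially $R$, that is disjoint from $\overline V(e)$ for every cell retained from a completed group.

Consider a group of level $i$, and put $R'=R(s+2\ell_i,t-2\ell_i)$. Retain its cells $e$ with $\overline V(e)\cap R'=\emptyset$. We delete the others one at a time.

For such a cell, $\overline V(e)\not\subset P(c)$. Thus $U(e)$ avoids $P(c)$ by (G4), and $U(e)\subset R(s,t)$ by (G1). The current weight is $W_{i-1}\kappa_e$ times other prunings. Those from completed groups do not depend on $\sigma_{U(e)}$, by the property we maintain. The rest have level $i$ and dimension at most $\dim e$, so they do not depend on it either, by (G2). Summing first over $\sigma_{U(e)}$ and using (6), we can delete $\kappa_e$ at the cost of a factor between $e^{-\epsilon_i}$ and $e^{\epsilon_i}$. When the group is complete, replace $R(s,t)$ by $R'$.

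Each side of the region moves in total by at most $2(d+1)\sum_{i\le j}\ell_i\le4(d+1)\ell_j$. Since $w=8d+12$, this gives the first property.

The deleted cells have centers within $2\ell_{j+1}$ of $z_c$. At level $i$ there are at most $9^dK^{d(j+1-i)}$ of them. By (5), the total logarithmic error is at most

$$9^d\epsilon_{j+1}\sum_{i\le j}2^{i-j-1}\le9^d\epsilon_{j+1}.\qquad∎$$

### 2. Sparse positive cubature

The next lemma combines cross approximation [21], Carathéodory reduction [20] and multiplicative weights [22]. Its last step prevents the error from being multiplied by the rank at each level.

**Lemma C.2.** *Let $f=(f_b(a))$ be a matrix with at most $n$ rows and columns and entries in $[0,D]$, where $D\ge1$. Suppose that it is entrywise within $\eta\le1/2$ of a matrix of rank at most $r$, where $r\ge1$. Let $\mu$ be a probability distribution on the rows, let $0<\zeta\le\eta$, and put $t=\lceil r\log_2(D/\eta)\rceil$.*

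*One can compute a probability distribution $\nu$ with at most $Ct^3(\eta/\zeta)^2\log(2n)$ atoms such that*

$$|\nu(f_b)-\mu(f_b)|\le\zeta\quad\text{for all }b.$$

*The computation is deterministic and polynomial in $n$, $t$ and $\eta/\zeta$.*

*Proof.* Run Gaussian elimination on $f$, always pivoting on an entry of largest modulus. Stop when all remaining entries have modulus at most $2t\eta$.

Suppose that $t$ pivots were used. Their product is, up to sign, the determinant of a $t\times t$ submatrix of $f$. All singular values of this submatrix are at most $tD$, and all but $r$ of them are at most $t\eta$. We would get $(2t\eta)^t<(tD)^r(t\eta)^{t-r}$, contrary to the choice of $t$. Therefore

$$f_b=v_b+q_b,\qquad |q_b|\le2t\eta,$$

where the $v_b$ belong to a computed space $\mathcal V$ of dimension less than $t$.

For any function $u$ on the rows, there is a probability distribution with at most $t+1$ atoms that agrees with $\mu$ on $\mathcal V$ and on $u$. To compute it, start from $\mu$. While there are more atoms, solve for a nonzero signed measure on them that annihilates $\mathcal V$, $u$ and the constants. Move in that direction until an atom disappears.

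We choose such distributions $\nu_1,\nu_2,\dots$ successively. Put $\gamma=\zeta/(8t\eta)$ and

$$y_i(b)=\frac{\nu_i(q_b)-\mu(q_b)}{4t\eta}\in[-1,1],\qquad \Omega_i^\pm(b)=\prod_{i'\le i}\big(1\pm\gamma y_{i'}(b)\big).$$

For $\nu_i$, use the function $u=\sum_b(\Omega_{i-1}^+(b)-\Omega_{i-1}^-(b))\,q_b$. Then $\sum_{b,\pm}\Omega_i^\pm(b)$ does not depend on $i$, and is at most $2n$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\gamma\Big|\sum_{i\le s}y_i(b)\Big|\le\log(2n)+s\gamma^2.$$

Take $s=\lceil\gamma^{-2}\log(2n)\rceil$, and let $\nu$ be the average of $\nu_1,\dots,\nu_s$. Its error is at most $4t\eta\cdot2\gamma=\zeta$, and it has at most $s(t+1)$ atoms. ∎

### 3. Proof of Proposition III.1

Fix $h\in S^{P(c)}$. If $p_j(h)=0$, set $\kappa_c(\cdot,h)=0$. Otherwise let

$$M(a,\xi)=p_j\big(\sigma_{V(c)}=a,\ \sigma_{\mathbb T\setminus(U(c)\cup P(c))}=\xi,\ \sigma_{P(c)}=h\big).$$

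All spins in $R$ are summed in this probability, so Lemma C.1 applies.

A retained set $\overline V(e)$ has diameter at most $2\ell_j$ and avoids the shell between $I_c$ and $O_c$. It is therefore contained in $I_c\cup P(c)$ or in $O_c\cup P(c)$. Moreover $V(c)\subset I_c$, and the sites carrying $\xi$ lie in $O_c$ by (G3). Hence $M$ agrees entrywise, within a factor $\exp(9^d\epsilon_{j+1})$, with a product $FM_0G$. Here $M_0$ is the matrix of Proposition II.1. The nonnegative matrices $F$ and $G$ contain the retained prunings, the constraints $a$ and $\xi$, and the normalization.

For $c_0\le9^{-d}$, it follows that $M$ has cross-ratio at most a constant $D$, and $C\epsilon_{j+1}$-rank at most $r(\epsilon)$. These constants do not depend on $j$, $c_0$ or $C_0$.

Discard the zero rows and columns, fix a column $\xi_0$, and put

$$\mu(a)=p_j(a\mid\xi_0,h),\qquad f_\xi(a)=\frac{p_j(a\mid\xi,h)}{\mu(a)}.$$

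The cross-ratio bound shows that $\mu>0$ and $f\le D$. The matrix $f$ is a rescaling of the rows and columns of $M$, so it is entrywise within $\eta=C_1\epsilon_{j+1}$ of a matrix of rank at most $r(\epsilon)$. We take $C_1\ge1$, and choose $c_0$ small enough that $\eta\le1/2$.

By Sec. III B, $f$ has at most $\chi^C$ rows and distinct columns, and these can be listed from the tables on $\mathcal D(c)$. Apply Lemma C.2 with $\zeta=\epsilon_{j+1}/2$, and set

$$\kappa_c(a,h)=\nu(a)/\mu(a).$$

Then $\rho_c=\nu(f_\xi)$ and $\mu(f_\xi)=1$, which gives (6). The number of atoms is at most

$$C\big(r(\epsilon)\log(1/\epsilon)\big)^3\log\chi.$$

By (4), this is at most $\chi$ if $C_0$ is large. There are at most $\chi^C$ values of $h$ to treat, each at a cost $\chi^C$. ∎

## Appendix D: Proof of Theorem V.1

We use the Griffiths and FKG inequalities and the following facts about finite ferromagnets [11, 26].

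- **GHS.** Each magnetization is a subadditive function of a nonnegative external field.
- **Lebowitz.** In zero field, $\langle Y^4\rangle\le3\langle Y^2\rangle^2$ for any nonnegative linear combination $Y$ of spins. This also holds when some spins are fixed to $+1$, since merging them into one free spin preserves even moments.
- **Ding–Song–Sun** ([11], Theorem 1.1 and Corollary 1.3). In any external field, possibly infinite, $\operatorname{Cov}(\sigma_x,\sigma_y)$ is at most the zero-field correlation of $\sigma_x$ and $\sigma_y$. If the field at $y$ is finite, so is $\frac12\big(\mathbb E[\sigma_x\mid\sigma_y=1]-\mathbb E[\sigma_x\mid\sigma_y=-1]\big)$.

The function $g$ is nonincreasing, and $g(|x|_1)\le G(x)\le g(|x|_\infty)$ [25]. The sliding-scale infrared bound ([24], Theorem 5.6) states that

$$\sum_{\Lambda_R}G\le C(R/r)^2\sum_{\Lambda_r}G\qquad(1\le r\le R).$$

Together with (14), these give

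$$g(R)\le Cg(2R),\qquad g(R)\le C\,\frac rR\,g(r)\qquad(1\le r\le R).\tag{D1}$$

For the first bound, $R^3g(R)^2\le C\sum_{\Lambda_{2R}}G^2\le CR^3g(2R)^2$. For the second, use $R^3g(R)\le C\sum_{\Lambda_R}G$ and $\sum_{\Lambda_r}G\le Cr^3g(r)$. The latter follows from (14) and Cauchy–Schwarz.

### 1. Compensating the bias on a separator

For a set $A$, let $A^+$ be the event that all its spins equal $+1$. The idea of the next lemma, which is to remove couplings while a field cancels the mean spins on a separator, is due to Li, Mei and Xia [14]. It underlies their Proposition 3.1. We prove the form that we need.

**Lemma D.1.** *Let $\mu$ be a finite zero-field ferromagnet. Let $A,B,\Sigma$ be disjoint sets such that every path from $A$ to $B$ meets $\Sigma$. Then*

$$\min_{a\in[0,\infty)^\Sigma}\mu\big(e^{-a\cdot\sigma}\mid A^+\cap B^+\big)\le\frac{\mu(A^+)\,\mu(B^+)}{\mu(A^+\cap B^+)}.$$

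*Proof.* Let the couplings $b=(b_e)$ of the edges that touch $\Sigma$ range between $0$ and their original values. Put

$$\Psi(b)=\min_{a\ge0}\log\mu_b\big(e^{-a\cdot\sigma}\mathbf 1_{A^+\cap B^+}\big).$$

The function being minimized is smooth, strictly convex and coercive in $a$, uniformly in $b$. Its minimizer is thus unique and continuous in $b$, and $\Psi$ is differentiable. If $\nu$ is the tilted and conditioned measure at the minimizer, then

$$\partial\Psi/\partial b_{zy}=\nu(\sigma_z\sigma_y)-\mu_b(\sigma_z\sigma_y).$$

By Ding–Song–Sun, this derivative is nonpositive whenever $\nu(\sigma_z)=0$.

We claim that if $b\ne0$, some edge with $b_{zy}>0$ has an endpoint $z\in\Sigma$ with $\nu(\sigma_z)=0$. Minimality gives $\nu(\sigma_z)\le0$ on $\Sigma$, with equality where $a_z>0$. If some $a_z>0$, then $z$ has a positive coupling, since otherwise its mean would be $-\tanh a_z<0$. If $a=0$, all means are nonnegative by Griffiths' inequality, so they vanish on $\Sigma$. This proves the claim.

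It follows that for each $\gamma>0$, the function $\Psi(b)-\gamma\sum_eb_e$ can have its maximum only at $b=0$. Letting $\gamma\to0$ gives $\Psi(b)\le\Psi(0)$. At $b=0$, the sets $A$ and $B$ are independent, so

$$e^{\Psi(0)}\le\mu_{b=0}(A^+)\,\mu_{b=0}(B^+)\le\mu(A^+)\,\mu(B^+)$$

by Griffiths' inequality. ∎

### 2. The correlation across an annulus

In the zero-field critical model, merge $\Lambda_r$ into one spin and the complement of $\Lambda_R$ into another. Let $\theta(r,R)$ be the correlation of these two spins.

**Lemma D.2.** *For all integers $r,n\ge1$, $\theta(r,2^{n+3}r)\le C/n$.*

*Proof.* Let $\langle\cdot\rangle^{++}$ be the critical state with plus spins on $\Lambda_r$ and outside $\Lambda_R$. Define the *bias* of a set of sites as the maximum of

$$\langle Y\rangle^{++}\big/\sqrt{\langle Y^2\rangle^{++}}$$

over nonzero nonnegative combinations $Y$ of its spins.

*Step 1: the cost of compensation.* Let $Y$ be such a combination on a set of bias at most $b\le1/4$, and put $v^2=\langle Y^2\rangle^{++}$. We have $e^{-y}\ge1-y+y^2/(2+|y|)$ for real $y$. Lebowitz's inequality gives $\langle|Y|^3\rangle^{++}\le2v^3$. By Cauchy–Schwarz,

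$$\langle e^{-Y}\rangle^{++}\ge1-bv+\frac{v^4}{\langle Y^2(2+|Y|)\rangle^{++}}\ge1-bv+\frac{v^2}{2+2v}\ge1-b^2.$$

The last inequality is checked separately for $v\le1$ and $v\ge1$.

Suppose that a surface $\Sigma=\{|x|=\rho\}$ with $r<\rho\le R$ is partitioned into $k$ patches of bias at most $b\le1/4$. We claim that

$$1+\theta(r,R)\le\frac{\langle\mathbf 1_{\Lambda_r^+}\rangle_R^+}{\langle\mathbf 1_{\Lambda_r^+}\rangle}\le(1-b^2)^{-k}.\tag{D2}$$

Apply Lemma D.1 in a large box $\Lambda_{R'}$ with free boundary conditions, with $A=\Lambda_r$ and $B=\Lambda_{R'}\setminus\Lambda_R$. By FKG and the bound above, its left side is at least $(1-b^2)^k$. This gives the upper bound in (D2) as $R'\to\infty$.

For the lower bound, let $A^=$ be the event that all spins of $A$ agree. Spin-flip symmetry and Griffiths' inequality give

$$\mu(A^+\cap B^+)=\frac{1+\theta}{4}\,\mu(A^=\cap B^=)\ge(1+\theta)\,\mu(A^+)\,\mu(B^+).$$

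*Step 2: a bounded number of patches.* This step recovers the comparison of Ref. [14]. Take $R=4r$ and $\rho=2r+1$. By monotonicity, $\langle\sigma_z\rangle^{++}\le m(r)$ on $\Sigma$. By Griffiths' inequality, $\langle\sigma_z\sigma_{z'}\rangle^{++}\ge G(z-z')$.

For $r\ge Q$, cut $\Sigma$ into at most $CQ^2$ patches of $\ell^1$-diameter at most $\lfloor r/Q\rfloor$. By (15) and (D1), their bias is at most

$$m(r)\big/\sqrt{g(\lfloor r/Q\rfloor)}\le CQ^{-1/2}.$$

Fix $Q$ so that this is at most $1/4$. Then (D2) gives $\langle\mathbf 1_{\Lambda_r^+}\rangle_{4r}^+\le C\langle\mathbf 1_{\Lambda_r^+}\rangle$. Increasing $C$ covers the finitely many $r<Q$.

The plus boundary condition maximizes the probability of $\Lambda_r^+$. Hence every $F\ge0$ that depends only on spins outside $\Lambda_{4r}$ satisfies

$$\langle F\mid\Lambda_r^+\rangle\le C\langle F\rangle.\tag{D3}$$

*Step 3: one patch of small bias.* Now take $\rho_i=2^{i+2}r$ for $1\le i\le n$, and $R=2\rho_n$. Let $b_i$ be the bias of the whole surface $\{|x|=\rho_i\}$. Choose a maximizer $Y_i$ with $\langle Y_i^2\rangle^{++}=1$, and let $\alpha_i$ be the sum of its coefficients.

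Griffiths' inequality gives $\alpha_i^2g(6\rho_i)\le\langle Y_i^2\rangle\le1$. By (D1), $\alpha_i\le Cg(\rho_i)^{-1/2}$. For $i<i'$,

$$\langle Y_iY_{i'}\rangle\le\alpha_i\alpha_{i'}\,g(\rho_{i'}/2)\le C\sqrt{g(\rho_{i'})/g(\rho_i)}\le C\,2^{-(i'-i)/2}.$$

Thus $Y=\sum_iY_i$ satisfies $\langle Y^2\rangle\le Cn$.

By GHS, applied in a large box whose size tends to infinity,

$$\sum_ib_i=\langle Y\rangle^{++}\le\langle Y\mid\Lambda_r^+\rangle+\langle Y\rangle_R^+.$$

The first term is at most $C\langle|Y|\rangle\le C\sqrt n$, by (D3). The second is at most $m(\rho_n)\sum_i\alpha_i\le C$, by (15) and (D1). Some surface therefore has bias at most $C/\sqrt n$.

For large $n$, (D2) with $k=1$ proves the lemma. For bounded $n$, it follows from $\theta\le1$. ∎

### 3. Arbitrary fields and conditionings

By Lemma D.2, fix an integer $K_0$ such that $\theta(r,K_0r)\le1/2$ for all $r$.

First suppose that $A\subset x+\Lambda_r$, that $B$ is disjoint from $x+\Lambda_{K_0r}$, and that $K_0r\le L/4$. Let $f(a,b)$ be the logarithm of (2). It is supermodular, because the FKG lattice condition is preserved by conditioning and by taking marginals [26]. Write $\pm$ for the constant configurations. The function

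$$u(a,b)=f(a,b)-f(a,-)-f(-,b)+f(-,-)$$

is increasing in both arguments, so $0\le u\le\Delta:=u(+,+)$. The logarithm of any cross-ratio equals

$$u(a,b)+u(a',b')-u(a,b')-u(a',b)\le2\Delta.$$

To bound $\Delta$, merge $A$ into a spin $s$ and $B$ into a spin $t$, and treat the conditioning on $P$ as an infinite field. The joint law of the two spins is proportional to $\exp(\Delta st/4+H's+H''t)$ for some finite $H',H''$. After adding the field $-H'$ at $s$, we have $\mathbb E[s\mid t]=t\tanh(\Delta/4)$.

By Ding–Song–Sun, $\tanh(\Delta/4)$ is at most the zero-field correlation of $s$ and $t$. By Griffiths' inequality, this correlation increases if we raise the couplings to $\beta_c$, merge all of $x+\Lambda_r$, and merge the complement of $x+\Lambda_{K_0r}$. Therefore

$$\tanh(\Delta/4)\le\theta(r,K_0r)\le1/2,$$

and the cross-ratio is at most $81$.

Finally, let $A$ and $B$ be any sets at distance $\rho\ge\operatorname{diam}A$. If $\rho\ge2K_0$, put $r=\lfloor\rho/(2K_0)\rfloor$. Cut $A$ into at most $C$ pieces, each contained in a box $x+\Lambda_r$ with $x\in A$. Since $\rho\le L/2$, the preceding bound applies to each piece, and we chain over the pieces.

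If $\rho<2K_0$, then $|A|\le C$. The fields on $A$ cancel from the cross-ratio, and at most $6|A|$ bonds touch $A$. The cross-ratio is then at most $\exp(24\beta_c|A|)\le C$. This proves Theorem V.1. ∎
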